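# Lohner's frame is the best orthogonal frame, and it still wraps

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a neural network requires carrying a set through its layers without inflating it. Interval Bound Propagation (IBP) fails at this because of the wrapping effect. Doubleton Arithmetic (DA) is a remedy taken from validated ODE solvers. It stores accumulated errors in a box whose orthogonal frame is renewed after each layer, usually by Lohner's QR decomposition. This paper asks how much that box wraps on random layers, and whether a better frame exists.

We consider $k$ Gaussian layers of width $n$, each adding a unit error. The exact error set has expected radius $O(n^2)$ at every depth. We prove that for $k\ge n^{1/2+\Omega(1)}$ the QR box has, with high probability, radius
$$\left(\min(k,n)/\sqrt n\right)^{(1+o(1))\sqrt{8n/\pi}}.$$
We also prove that no rule choosing orthogonal frames from the layers seen so far improves this exponent, even by a constant factor. Both results extend to the Jacobians of random ReLU networks.

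## 1 Introduction

Robustness guarantees for deep networks rest on rigorous enclosures of their outputs. The simplest enclosure method, IBP (Gowal et al., 2018), replaces the current set by an axis-parallel box after each layer. On random layers of width $n$ this costs a factor of order $\sqrt n$ per layer (Shi et al., 2021; Mao et al., 2024). Krukowski et al. (2024) obtained the factor $\sqrt{2n/\pi}$ for random orthogonal layers and identified the loss with the classical *wrapping effect*.

They proposed two remedies. Affine Arithmetic (AA) gives each error its own variable, so its cost grows along the computation. DA (Mrozek & Zgliczyński, 2000) has a fixed cost. It splits a set into a linear part, propagated exactly, and an error box $Q[-q,q]$. Everything then depends on the frame $Q$. Their Strategy 2 takes it from a QR decomposition, following Lohner (1992), and their Strategy 3 adds column pivoting. However, they apply the random-layer analysis only to IBP. We ask what it says about the error box of DA, and about the best possible orthogonal frame.

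The closest theory that we know concerns fixed dimension. Nedialkov & Jackson (2001) showed that QR has the correct exponential growth rate for a constant matrix with eigenvalues of distinct moduli. Kühn (1998) gave a time-varying example on which Lohner's method fails. Revol (2023) compared QR with frames based on the singular value decomposition (SVD). Principal component (PCA) frames are used in zonotope reduction (Kopetzki et al., 2017), and Krsmanovic et al. (2026) study the volume lost in repeated reductions. We know of no earlier result that determines how the wrapping of QR grows with dimension, or gives a matching lower bound for all orthogonal frames.

The paper makes three contributions.

- For $k\le\sqrt n/\ln n$, the QR box has radius $(\Theta(\sqrt n/k))^k$ up to a polynomial factor, and no pivoting rule reduces it. At these depths QR saves only about $k!$ over IBP.
- For $k\ge n^{1/2+\Omega(1)}$ we find the logarithm of the radius asymptotically. The radius grows like a polynomial in $k$ of degree $\sqrt{8n/\pi}$ and levels off at $n^{(1+o(1))\sqrt{2n/\pi}}$.
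- In the same range, plain QR is asymptotically optimal on the logarithmic scale among all orthogonal strategies. These include pivoted QR, SVD, PCA and minimum-volume boxes.

## 2 QR strategy and wrapping effect

Throughout, $n$ is large and
$$\ell=\ln n,\qquad \beta=\sqrt{2/(\pi n)},\qquad m=2n\beta=\sqrt{8n/\pi}.$$
The letters $c,C$ denote positive constants. An event has *high* probability if its probability tends to one, and *overwhelming* probability if it is at least $1-e^{-c\ell^2}$. Absolute values and inequalities for vectors and matrices are entrywise. The radius $\operatorname{rad}$ of a set is the largest Euclidean norm of its points.

We consider layers $L_j\in\mathbb R^{d\times d}$ with the following property. Conditionally on the past, $L_j^TL_j$ has the law of $G^TG$, where $G$ is an $n'\times d$ matrix with independent $N(0,1/n)$ entries. There are two models.

- **Linear model:** $d=n'=n$. Independent Gaussian layers have this property.
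- **ReLU model:** $d=2n$ and $n'\sim\operatorname{Bin}(2n,1/2)$.

The second model describes the Jacobians $L_j=D_jW_j$, at a fixed nonzero input, of a bias-free ReLU network with $N(0,2/d)$ weights. Here $D_j$ is the diagonal matrix of activations. Indeed, changing the sign of a row $w$ preserves $ww^T$ and switches its neuron, so the activation is independent of $ww^T$. This description holds until a whole layer is inactive, which has probability at most $k4^{-n}$.

Each layer adds a remainder, which we normalise to the unit cube. The exact error sets are
$$X_0=[-1,1]^d,\qquad X_j=L_jX_{j-1}+[-1,1]^d.$$
AA represents them without loss. An **orthogonal strategy** produces boxes $B_j=Q_j[-q_j,q_j]$, with $Q_j$ orthogonal, such that
$$B_0=[-1,1]^d,\qquad B_j\supseteq L_jB_{j-1}+[-1,1]^d.$$
The box $B_j$ may depend on the first $j$ layers in any measurable way. Its radius is $\|q_j\|_2$, and the inclusion is equivalent to
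$$q_j\ge |M_j|\,q_{j-1}+|Q_j^T|\mathbf 1,\qquad M_j=Q_j^TL_jQ_{j-1}.\tag{1}$$
In particular $q_j\ge\mathbf 1$. By rotation invariance, $M_j^TM_j$ has the conditional law of $G^TG$.

The **QR strategy** factors $L_jQ_{j-1}=Q_jR_j$ and takes equality in (1). A *pivoted* QR strategy first permutes the columns, together with the entries of $q_{j-1}$.

We use Bartlett's decomposition, as Newman (1986) did for Lyapunov exponents. Given $n'$, the triangular factor $R$ of $G$ has independent entries. For $i\le n'$ they are $R_{ii}\sim\chi_{n'-i+1}/\sqrt n$ and $R_{il}\sim N(0,1/n)$, $l>i$. All other entries vanish. Put $\gamma_i=\mathbb E R_{ii}$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *In both models, $1-\gamma_i\ge(i-3/4)/(2n)$ for $i\le n/2$, and $1-\gamma_i\ge1/5$ for $i>n/2$.*

A layer multiplies the expected length of a vector by $\gamma_1$. Summing over the generators of $X_k$ gives, at every depth,
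$$\mathbb E\operatorname{rad}X_k\le d/(1-\gamma_1)\le16n^2.$$
Any superpolynomial growth of $B_k$ is therefore due to wrapping.

**Proposition 2.1.** *For the QR strategy and every $s\ge0$,*
$$\mathbb E\operatorname{rad}B_k\le\frac{\sqrt d}{\beta}\,(1+s)^{k+1}\prod_{i=1}^d\left(1+\frac{\beta}{1+s-\gamma_i}\right).$$

*Proof.* Let $\bar R$ be upper triangular, with diagonal $(\gamma_i)$ and all entries above it equal to $\beta$. The matrix $|R_j|$ is independent of the past, its mean is at most $\bar R$, and $|Q_j^T|\mathbf 1\le\sqrt d\,\mathbf 1$. Hence
$$\mathbb Eq_k\le\sqrt d\sum_{j=0}^k\bar R^j\mathbf 1\le\sqrt d\,(1+s)^{k+1}v,\qquad v=((1+s)\mathrm{Id}-\bar R)^{-1}\mathbf 1.$$
Back substitution gives
$$1+\beta\sum_{l\ge i}v_l=\Big(1+\beta\sum_{l>i}v_l\Big)\Big(1+\frac{\beta}{1+s-\gamma_i}\Big).$$
Iterating this identity bounds $\sum_iv_i$, and $\|q_k\|_2\le\|q_k\|_1$. ∎

**Theorem 2.1.** *In both models the following hold with high probability.*

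*(a) If $k\ge\sqrt n$, the QR strategy satisfies*
$$\ln\operatorname{rad}B_k\le m\ln\frac{\min(k,n)}{\sqrt n}+C\sqrt n.$$

*(b) If $1\le k\le\sqrt n/\ell$, it satisfies*
$$(c\sqrt n/k)^k\le\operatorname{rad}B_k\le n^2(C\sqrt n/k)^k.$$
*The lower bound in (b) also holds for every pivoted QR strategy.*

*Proof.* For the upper bounds, apply Markov's inequality and Proposition 2.1 with $s=m/k$.

In (a), $(1+s)^{k+1}\le Ce^m$. By Lemma 2.1, the factors with $i>n/2$ contribute $e^{O(\sqrt n)}$. Those with $i\le\sqrt n$ contribute at most $\prod_{i\le\sqrt n}(1+4m/i)=e^{O(\sqrt n)}$. The logarithm of the remaining product is at most
$$\sum_{\sqrt n<i\le n/2}\frac{m}{2ns+i-1}\le m\ln\frac{2ns+n}{2ns+\sqrt n}+C\sqrt n\le m\ln\frac{\min(k,n)}{\sqrt n}+C\sqrt n.$$
In (b), the whole product is at most $e^{d\beta/s}\le e^k$. The expected radius is thus at most $Cn^{3/2}(C\sqrt n/k)^k$.

For the lower bound put $p=\lfloor n/(8k)\rfloor$, so that $p^2\ge cn\ell^2$. Condition on the past and on $n'$, which is at least $n/2$ with overwhelming probability. Suppose that $t$ entries of $q_{j-1}$ are at least $\mu$, where $2p\le t\le n/2$.

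Fix a permutation of the columns. The last $p$ of these $t$ columns occupy positions beyond $t-p$, so their entries in the first $t-p$ rows of $R_j$ are independent $N(0,1/n)$ variables. In each such row, the sum of their absolute values is at least $\beta p/2$ with probability $1-e^{-cp}$. The probability that $p$ rows fail for some permutation is at most $d!\,2^de^{-cp^2}\le e^{-n}$.

Thus $t-2p$ entries of $q_j$ are at least $\mu\beta p/2$, whichever pivots are used. Start with $t=\lfloor n/2\rfloor$ and $\mu=1$, and repeat $k$ times. ∎

## 3 Arbitrary orthogonal frames

A general strategy sees the current layer before choosing its frame, so $M_j$ can be any square matrix with the given Gram matrix. The strategy may also enlarge some edges now in order to gain later. We therefore need a measure of progress that applies to all boxes.

Fix $\delta\in(0,1/8)$; constants may now depend on $\delta$. Fix also $q\in(0,\infty)^d$ and $n'$ with $|n'-n|\le\ell\sqrt n$. Let
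$$\Gamma=G^TG,\qquad n^{1/2+2\delta}\le r\le n^{1-2\delta}.$$
For any $d\times d$ matrix $M$ with $M^TM=\Gamma$, put
$$x_i=q_i^2,\qquad x'_i=(|M|q)_i^2,\qquad A=M\operatorname{diag}(x)M^T.$$
The vector $\lambda$ of eigenvalues of $A$ does not depend on $M$. The passage from $x$ to $\lambda$ describes the layer itself, and the passage from $\lambda$ to $x'$ describes wrapping. All estimates below are uniform in $q$, $n'$, $r$ and $M$.

**Counting long edges.** We use two soft counts of the entries of a vector above the level $e^y$:
$$N_x(y)=\sum_i\min(x_ie^{-y},1),\qquad S_x(y)=\sum_i\frac{x_i}{x_i+e^y}.$$
They satisfy $S_x\le N_x\le2S_x$. The identity $\frac z{1+z}=\int_0^\infty\min(z,v)\frac{2\,dv}{(1+v)^3}$ gives
$$S_x(y)=\int N_x(y+u)\varphi(u)\,du,\qquad \varphi(u)=\frac{2e^{2u}}{(1+e^u)^3},\tag{2}$$
where $\varphi$ is a probability density.

Let $y_x(t)$ be the inverse function of $S_x$. It is a smoothed logarithm of the $t$-th largest entry. Our measure of progress is its average over a window of ranks:
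$$\Psi_x(t)=\int_0^ty_x(u)\,du,\qquad \Lambda_x(r)=\frac{\Psi_x(r)-\Psi_x((1-\delta)r)}{\delta r}.$$
It is increasing in each $x_i$. The layer itself lowers it slightly, as the next lemma shows. Its proof is in Appendix A.

**Lemma 3.1.** *With overwhelming probability,*
$$\Psi_\lambda(t)=\Psi_x(t)-\frac{t^2}{2n}+o(r^2/n)\qquad\text{for all }t\in[0,2r],$$
*and $|S_\lambda(y)-S_x(y)|\le r/\ell$ whenever $S_x(y)\in[r/2,r]$.*

**The price of wrapping.** Put $\Delta(y)=N_{x'}(y)-N_\lambda(y)$. To estimate it, rescale $q$ so that $y=0$. Let $P$ project onto the coordinates $l$ with $x'_l\le1$, and write $P^\perp=\mathrm{Id}-P$ and $Y=M^TPM$. Expanding the squares $x'_l$ gives
$$N_{x'}(0)\ge\operatorname{tr}P^\perp+\operatorname{tr}PA+\mathrm{Off},\qquad \mathrm{Off}=\sum_{i\ne j}q_iq_j|Y_{ij}|.\tag{3}$$
On the other hand, the spectral theorem gives
$$N_\lambda(0)=\min_\Pi\,(\operatorname{tr}\Pi^\perp+\operatorname{tr}\Pi A),\tag{4}$$
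where $\Pi$ runs over orthogonal projections. Hence $\Delta\ge0$ at every level.

The main point is that $\mathrm{Off}$ cannot be made small without paying elsewhere in (3). To state this, write $u_i=y-\ln x_i$ and define
$$V(y)=\sum_{u_i\ge0}e^{-u_i},\qquad U(y)=\sum_{0\le u_i\le\ln\ell}e^{-u_i/2},\qquad Z(y)=\#\{i:|u_i|\le\ell^{-15}\}.$$
Note that $V=-N_x'$ almost everywhere, $V\le N_x$, and $U\le\sqrt\ell\,V$. The following lemma is proved in Appendix B.

**Lemma 3.2.** *Fix $y$ with $N_x(y)\le n^{1-\delta}$, $V(y)\ge n^\delta$ and $Z(y)\le\ell^{-10}V(y)$. With overwhelming probability, simultaneously for all $M$,*
$$\Delta(y)\ge\min\left\{\ell^{-25}V(y),\ (1-o(1))\,\beta\max\big(U(y),V(y)/\ell\big)^2\right\}.$$

We now integrate this bound over the levels.

**Proposition 3.1.** *Let $\nu(r)=(1+2\delta)r^2/(2mn)$. With overwhelming probability, simultaneously for all $M$,*
$$\Lambda_{x'}(r)\ge\Lambda_x(r+\nu(r))+(1-\delta)\frac rn.$$

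*Proof.* Put $s=r/n$, $\rho=r/\ell$, $r_-=(1-\delta)r$, and
$$I=[y_1,y_2]=[\,y_x(r-2\rho),\ y_x(r_-+\rho)\,].$$

*Step 1: the gain as an area.* The quantity $\mathcal A=\delta r(\Lambda_{x'}(r)-\Lambda_\lambda(r))$ is the area between the graphs of $S_\lambda\le S_{x'}$, at heights in $[r_-,r]$. By Lemma 3.1, $S_\lambda\in[r_-,r-\rho]$ on $I$. Using (2) and concavity of the minimum,
$$\mathcal A\ge\int_I\min(S_{x'}-S_\lambda,\rho)\ge\int\omega\min(\Delta,\rho),\qquad \omega(y)=\int_I\varphi(y-y')\,dy'.\tag{5}$$
The weight satisfies $\omega\le1$, $\int\omega=|I|$, and
$$\int\omega V=S_x(y_1)-S_x(y_2)=\delta r-3\rho.$$
For $y\le y_1$ we have $\omega(y)\le e^{2(y-y_1)}$ and $N_x(y)\le2re^{y_1-y}$. With $y_0=y_1-\ln\ell$, it follows that
$$\int_{y_0}^\infty\omega V=\delta r-o(r),\qquad N_x\le2r\ell\ \text{ on }[y_0,\infty),\qquad\int_{y_0}^\infty Z\le Cr\ell^{-14}.\tag{6}$$

*Step 2: two linear bounds.* For each fixed $y\ge y_0$, with overwhelming probability,
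$$\min(\Delta,\rho)\ge sU-(1+o(1))\frac{s^2}{4\beta}-\ell^{11}sZ,\tag{7}$$
$$\min(\Delta,\rho)\ge\ell sV-\ell^4\frac{s^2}{\beta}-\ell^{11}sZ.\tag{8}$$
If $Z>\ell^{-10}V$, both right-hand sides are negative. The same holds if $V<n^\delta$, because $s/\beta\ge n^{2\delta}$. In the remaining case Lemma 3.2 applies. We then use $sU\le\ell sV\le\min(\rho,\ell^{-25}V)$ and the inequality $az^2\ge bz-b^2/(4a)$ for $a>0$.

The set $\{V\ge1\}$ has measure at most $\int V=d$. By Fubini's theorem and Markov's inequality, with overwhelming probability (7) and (8) hold outside a set of levels of measure $n^{-3}$. That set changes our integrated lower bounds by $o(1)$.

*Step 3: integration.* Let $I'=[y_1+4\ell,y_2-4\ell]$, which may be empty. We use (7) on $I'$ and (8) on the rest of $[y_0,\infty)$. The integral of $\omega$ outside $I'$ is $O(\ell)$, and $\ell^5s^2/\beta=o(sr)$. By (5) and (6),
$$\mathcal A\ge s\int_{y_0}^\infty\omega\,\big(U\mathbf 1_{I'}+\ell V\mathbf 1_{\mathbb R\setminus I'}\big)-(1+o(1))\frac{s^2}{4\beta}|I|-o(sr).$$
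We compare this integral with $\int_{y_0}^\infty\omega V$, one index $i$ at a time.

- Suppose $\ln x_i\in[y_1+2\ell,y_2-2\ell]$. For $0\le u_i\le\ln\ell$ we have $\omega=1-o(1)$ and $\ell e^{-u_i}\ge e^{-u_i/2}$. So $i$ contributes at least $2-o(1)$ to the first integral and at most $1$ to the second.
- Any other index contributes at most $n^{-2}$ to $\int_{I'}V$. The rest of its contribution is multiplied by $\ell\ge2$.

Therefore
$$\mathcal A\ge(2-o(1))\,s\delta r-(1+o(1))\frac{s^2}{4\beta}|I|.$$
Lemma 3.1 gives $\Lambda_\lambda(r)\ge\Lambda_x(r)-(1+o(1))s$, and so
$$\Lambda_{x'}(r)\ge\Lambda_x(r)+(1-o(1))s-(1+o(1))\frac{s^2}{4\beta}\cdot\frac{|I|}{\delta r}.\tag{9}$$

*Step 4: moving the window.* Let $\nu'=(1-\delta)\nu(r)$, which is at most $\rho$. Since $y_x$ is decreasing and $\Lambda_x(r)=\frac1\delta\int_{1-\delta}^1y_x(ru)\,du$,
$$\Lambda_x(r)-\Lambda_x(r+\nu(r))\ge\frac1{\delta r}\int_{r_-}^r\big(y_x(t)-y_x(t+\nu')\big)\,dt\ge\frac{\nu'|I|}{\delta r}.$$
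We have $\nu'=(1-\delta)(1+2\delta)s^2/(4\beta)$ and $(1-\delta)(1+2\delta)>1$. This gain therefore covers the last term of (9). ∎

Iterating the proposition gives the main result.

**Theorem 3.1.** *Fix $\eta>0$ and let $k\ge n^{1/2+\eta}$. In both models, every orthogonal strategy satisfies, with high probability,*
$$\ln\operatorname{rad}B_k\ge(1-o(1))\sqrt{\frac{8n}\pi}\;\ln\frac{\min(k,n)}{\sqrt n}.$$
*The $o(1)$ is uniform over strategies and depths. The QR strategy attains the bound up to a factor $1+o(1)$.*

*Proof.* Fix $\delta<\min(\eta,1/2)/5$. Set
$$r_0=\max(2mn/k,\ n^{1/2+2\delta}),\qquad r_{i+1}=r_i+\nu(r_i),$$
and let $t$ be the first index with $r_t>n^{1-2\delta}$. For $i<t$ we have $r_{i+1}\le(1+2\delta)r_i$, and hence $1/r_i-1/r_{i+1}\ge1/(2mn)$. Thus $t\le2mn/r_0\le\min(k,n)$.

Let $x^j$ be the vector of squared entries of $q_j$. For $i=0,\dots,t-1$, apply Proposition 3.1 to layer $k-i$ with $r=r_i$, conditionally on the past and on $n'$. The requirement $|n'-n|\le\ell\sqrt n$ holds with overwhelming probability. By (1), monotonicity of $\Lambda$ and a union bound,
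$$\Lambda_{x^k}(r_0)\ge\Lambda_{x^{k-t}}(r_t)+(1-\delta)\sum_{i<t}\frac{r_i}n.$$
Since $x^{k-t}\ge\mathbf 1$ and $r_t\le d/2$, the first term on the right is nonnegative. Since $S_x(y)\le e^{-y}\sum_ix_i$, the left-hand side is at most $2\ln\operatorname{rad}B_k$. Finally,
$$\frac{r_i}n=\frac{2m}{1+2\delta}\cdot\frac{r_{i+1}-r_i}{r_i}\ge\frac{2m}{1+2\delta}\ln\frac{r_{i+1}}{r_i}.$$
Summing over $i$, we obtain
$$\ln\operatorname{rad}B_k\ge\frac{1-\delta}{1+2\delta}\,m\left(\ln\frac{\min(k,n)}{\sqrt n}-4\delta\ell-C\right).$$
The logarithm in the bracket is at least $\min(\eta,1/2)\ell$, and $\delta$ is arbitrarily small. This proves the lower bound. Theorem 2.1(a) gives the matching upper bound. ∎

In particular, for the ReLU model of width $d$ and any depth $k\ge d$, the best orthogonal strategy has radius $d^{(1+o(1))\sqrt{d/\pi}}$. The exact set has expected radius at most $4d^2$.

## 4 Conclusion

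On random layers, the moving frame of DA stops the exponential growth of IBP, but only after the error box has been inflated by a factor $n^{(1+o(1))\sqrt{2n/\pi}}$. Choosing the orthogonal frame more carefully cannot lower the leading term of this exponent. All sets scale linearly with the remainders, so the result also has a meaning in terms of precision. At large depth, an orthogonal error box has radius below one only if the remainders are $2^{-\Omega(\sqrt n\log n)}$. For AA, polynomially small remainders suffice.

**Limitations.** We treat the linear propagation of prescribed remainders. In a nonlinear network a larger box also changes later linearisations, which our model omits. Theorem 3.1 does not cover oblique frames, such as Strategy 1 of Krukowski et al., or frames chosen from future layers. Below its depth range, our lower bound is proved only for QR with arbitrary pivots and $k\le\sqrt n/\ln n$. The results are asymptotic in the width, so they do not contradict the close agreement of DA and AA reported on small networks.

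## A Moment computations

*Proof of Lemma 2.1.* Let $\chi=\chi_p$ with $p\ge1$. From $\mathbb E\chi^3=(p+1)\mathbb E\chi$ we get $\operatorname{Cov}(\chi,\chi^2)=\mathbb E\chi$. Cauchy–Schwarz gives $(\mathbb E\chi)^2\le2p\,(p-(\mathbb E\chi)^2)$, so $(\mathbb E\chi)^2\le p-1/3$. By Jensen's inequality, for $i\le n/2$,
$$n\gamma_i^2\le\mathbb E(n'-i+2/3)_+\le n-i+2/3+n\,\mathbb P(n'<n/2)\le n-i+3/4.$$
The first claim follows from $\sqrt{1-z}\le1-z/2$. The second follows because $\gamma_i$ is nonincreasing. ∎

Lemma 3.1 is a finite-dimensional form of the multiplicativity of the $S$-transform (Voiculescu, 1987). We prove it directly.

*Proof of Lemma 3.1.* Let $e_j$ be the $j$-th elementary symmetric polynomial, and let $j\le2r+1$. Then
$$e_j(\lambda)=\sum_{|J|=j}\det\Gamma_{JJ}\prod_{i\in J}x_i.$$
Each determinant has the law of $\prod_{i=0}^{j-1}(\chi^2_{n'-i}/n)$, with independent factors. Its mean is $\pi_j=\prod_{i<j}\frac{n'-i}n$, and the mean of its reciprocal is $\prod_{i<j}\frac n{n'-i-2}\le2/\pi_j$.

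The ratio $e_j(\lambda)/e_j(x)$ is a convex combination of these determinants, so it obeys the same two moment bounds. By Markov's inequality, with overwhelming probability, for all such $j$,
$$\ln e_j(\lambda)-\ln e_j(x)=\ln\pi_j+O(\ell^2)=-\frac{j^2}{2n}+O\Big(\ell^2+\frac{r\ell}{\sqrt n}+\frac{r^3}{n^2}\Big).$$
The error is $o(r^2/n)$.

Next, $S_x=-F_x'$ for $F_x(y)=\ln\sum_je_j(x)e^{-jy}$, and so $\Psi_x(t)=\inf_y(F_x(y)+ty)$. Replacing the sum by its largest term changes $F_x$ by at most $\ln(d+1)$. By Newton's inequalities, the sequence $\ln e_j(x)$ is concave. Hence $\Psi_x$ is within $\ln(d+1)$ of the piecewise linear interpolation of that sequence. The same holds for $\lambda$, and the first claim follows.

For the second claim, put $\rho=r/\ell$ and take $t\in[r/2,r]$. Since $-S_x'\le S_x$, we have $y_x'\le-1/(2r)$ on $(0,2r]$. Therefore
$$\rho\,y_\lambda(t-\rho)\ge\Psi_\lambda(t)-\Psi_\lambda(t-\rho)\ge\rho\,y_x(t)+\frac{\rho^2}{4r}-\frac{Cr^2}n\ge\rho\,y_x(t).$$
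In the same way, $y_\lambda(t+\rho)\le y_x(t)$. Thus $|S_\lambda(y_x(t))-t|\le\rho$. ∎

## B Wrapping at a single level

We use the following published facts. Here $\mathsf G$ is a $p\times h$ standard Gaussian matrix and $\|\cdot\|$ is the operator norm. For F1–F3 see Gordon (1985) and Davidson & Szarek (2001). For F4 see Warren (1968) and Pollack & Roy (1993).

- **F1.** A function of $\mathsf G$ that is $1$-Lipschitz in the Frobenius norm differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- **F2.** If $h\le p$, all singular values of $\mathsf G$ are within $\sqrt h+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
- **F3.** For every vector $v$, $\mathbb E\|\mathsf G\operatorname{diag}(v)\|\le\sqrt p\,\|v\|_\infty+\|v\|_2$.
- **F4.** A family of $p$ real polynomials of degree at most two in $h\le p$ variables has at most $(Cp/h)^h$ sign patterns in $\{-,0,+\}^p$.

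We first show that subtracting a matrix of small rank hardly reduces the off-diagonal mass of a Gaussian Gram matrix. The idea of counting low-rank matrices by sign patterns is taken from Alon, Frankl & Rödl (1985).

**Lemma B.1.** *Let $n^{\delta/2}\le w\le2n$ and fix weights $c_{ij}\in[1,\ell]$. Let $\tilde G$ have $(1+o(1))n$ rows, $w$ columns and independent $N(0,1/n)$ entries, and put $\tilde\Gamma=\tilde G^T\tilde G$. With overwhelming probability, every $\Sigma$ of rank at most $3w/\ell^4$ satisfies*
$$\sum_{i\ne j}c_{ij}|\tilde\Gamma_{ij}-\Sigma_{ij}|\ge(1-o(1))\,\beta\sum_{i\ne j}c_{ij}.$$

*Proof.* With overwhelming probability, $\|\tilde G\|\le3$ and all off-diagonal entries of $\tilde\Gamma$ lie in $[-\ell\beta,\ell\beta]$. Clipping the entries of $\Sigma$ to this interval does not increase the sum. Rounding them to a grid of step $\beta/\ell$ changes it by $o(\beta\sum c_{ij})$.

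Write $\Sigma$ as a product of two factors of inner dimension $\lfloor3w/\ell^4\rfloor$. Its clipped and rounded version is determined by the signs of $O(\ell^2w^2)$ quadratic polynomials in the entries of the factors. By F4 there are at most $\exp(Cw^2\ell^{-4}\ln\ell)$ such versions.

Fix one of them, and let $f(\tilde G)$ be the corresponding sum. Each off-diagonal $\tilde\Gamma_{ij}$ has a symmetric law, so for every real $z$,
$$\mathbb E|\tilde\Gamma_{ij}-z|\ge\mathbb E|\tilde\Gamma_{ij}|=(1+o(1))\beta.$$
On the convex set $\{\|\tilde G\|\le3\}$, the function $f$ is $6\ell w$-Lipschitz. Composing it with the nearest-point projection onto this set makes it globally Lipschitz and changes its mean by $O(e^{-cn})$. By F1, a deviation of $\beta w^2/\sqrt\ell$ has probability at most $2\exp(-cw^2\ell^{-3})$. A union bound over the rounded matrices finishes the proof. ∎

*Proof of Lemma 3.2.* Rescale so that $y=0$, and keep $P$, $Y$ and $\mathrm{Off}$ from (3). We may assume $\Delta(0)\le\ell^{-25}V$. Since $\Delta(0)\ge\mathrm{Off}$, it suffices to bound $\mathrm{Off}$ from below.

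*Step 1: a block of comparable edges.* There are $\kappa\le1$ and a set $J$ of $w$ indices such that
$$\kappa\le x_i\le\min(1,\ell\kappa)\ \ (i\in J),\qquad w\kappa\ge V/\ell^2,\qquad\sum_{i\in J}q_i\ge\max(U,V/\ell).\tag{10}$$
If $U\ge V/\ell$, take $\kappa=1/\ell$ and $J=\{i:\kappa\le x_i\le1\}$. Otherwise, note that the entries $x_i\le1/d$ contribute at most $1$ to $V$. The other entries up to $1$ fall into at most $\ell/2$ classes $(\ell^{-t-1},\ell^{-t}]$. One class has $\sum x_i\ge V/\ell$, and we take it as $J$, with $\kappa=\ell^{-t-1}$.

*Step 2: the random events.* Let $g_i$ be the columns of $M$; they are isometric images of the columns of $G$. Put $H=\{i:x_i>1\}$ and $h=|H|\le n^{1-\delta}$. Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}\{g_i:i\in H\}$.

Let $\varepsilon=\ell^{-15}$. Move the entries of $x$ away from the level $1$ by setting $\hat x_i=\max(x_i,e^\varepsilon)$ on $H$ and $\hat x_i=\min(x_i,e^{-\varepsilon})$ elsewhere. Define
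$$A_+=\sum_{i\in H}\hat x_ig_ig_i^T,\qquad A_-=\sum_{i\notin H}\hat x_ig_ig_i^T,\qquad\Xi=\Gamma_{HH}^{-1}\Gamma_{HJ}.$$
The following events depend only on $\Gamma$, and all have overwhelming probability.

1. $\|G\|\le3$, $\|\Gamma_{HH}-\mathrm{Id}\|\le Cn^{-\delta/2}$ and $\|A_-\|\le1-\varepsilon/2$.
2. $\|\Pi^\perp g_i\|^2\le2n^{-\delta}$ for every $i\notin H$.
3. The entries of $\Xi$ and the off-diagonal entries of $\Gamma_{HH}^{-1}$ are at most $\ell/\sqrt n$ in absolute value.
4. The conclusion of Lemma B.1 holds for $\tilde\Gamma=(\langle\Pi g_i,\Pi g_j\rangle)_{i,j\in J}$ and $c_{ij}=q_iq_j/\kappa$.

The first two follow from F1–F3, using $h,V\le n^{1-\delta}$. For the third, condition on the columns of $G$ in $H$. Then $\Xi_{ij}$ is a centred Gaussian of variance $(\Gamma_{HH}^{-1})_{ii}/n\le2/n$. For distinct $i,j\in H$, the ratio $-(\Gamma_{HH}^{-1})_{ij}/(\Gamma_{HH}^{-1})_{jj}$ is a coefficient of the same kind, with $H\setminus\{j\}$ in place of $H$. For the fourth, $\tilde\Gamma$ is the Gram matrix of a Gaussian matrix with $n'-h$ rows.

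From here on the argument is deterministic and applies to every $M$.

*Step 3: $P$ is close to $\Pi$.* Put $a=\operatorname{tr}P\Pi^\perp$ and $b=\operatorname{tr}P^\perp\Pi$. Both are nonnegative, and $\operatorname{tr}P^\perp=h+b-a$. The trace norm of $A-A_+-A_-$ is at most $C\varepsilon Z$. By (3) and (4),
$$\Delta(0)\ge b-a+\operatorname{tr}PA_+-\operatorname{tr}P^\perp A_--C\varepsilon Z.$$
By event 1, $A_+-(1+\varepsilon/2)\Pi^\perp$ is positive semidefinite, so $\operatorname{tr}PA_+\ge(1+\varepsilon/2)a$. Splitting $A_-^{1/2}=\Pi A_-^{1/2}+\Pi^\perp A_-^{1/2}$ and using events 1 and 2, we get
$$\operatorname{tr}P^\perp A_-\le\Big(\sqrt{(1-\varepsilon/2)b}+\sqrt{2n^{-\delta}V}\Big)^2\le(1-\varepsilon/4)b+10n^{-\delta}V/\varepsilon.$$
Since $\Delta(0)\le\ell^{-25}V$ and $Z\le\ell^{-10}V$, these inequalities give $a+b\le C\ell^{-10}V\le C\ell^{-8}w$. As $\Gamma-Y=M^TP^\perp M$, it follows that
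$$\operatorname{rank}(\Gamma-Y)\le h+C\ell^{-8}w,\qquad\sum_{i\in H}Y_{ii}\le2a\le C\ell^{-8}w.\tag{11}$$

*Step 4: removing heavy rows.* Restrict $\Gamma$ and $Y$ to the indices $H\cup J$. Write $\|\cdot\|_1$ for the sum of the absolute values of all entries. Split $Y=D+E$, where $D$ consists of the diagonal entries indexed by $J$. By (10) and (11),
$$\|E\|_1\le\mathrm{Off}/\kappa+C\ell^{-8}w\le\ell^{-6}w.$$
At most $w/\ell^4$ rows $E_i$ have $\|E_i\|_1>\ell^{-2}$. Set these rows and the corresponding columns to zero. This changes $E$ by a matrix of rank at most $2w/\ell^4$. The new symmetric matrix, still called $E$, satisfies
$$\|E\|\le\max_i\|E_i\|_1\le\ell^{-2},\qquad\sum_i\|E_i\|_1^2\le\ell^{-8}w,\qquad\operatorname{rank}(\Gamma-D-E)\le h+3w/\ell^4.\tag{12}$$

*Step 5: eliminating $H$.* The block $\Gamma_{HH}-E_{HH}$ is invertible. Its Schur complement $\Sigma$ in $\Gamma-D-E$ therefore has rank at most $3w/\ell^4$. Put
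$$T=\begin{pmatrix}-\Xi\\ \mathrm{Id}\end{pmatrix},\qquad T_0=\begin{pmatrix}0\\ \mathrm{Id}\end{pmatrix},\qquad K=\begin{pmatrix}\Gamma_{HH}^{-1}&0\\0&0\end{pmatrix},$$
and let $K_0$ be the diagonal part of $K$. In the basis formed by the coordinate vectors of $H$ and the columns of $T$, the form $\Gamma$ equals $\Gamma_{HH}\oplus\tilde\Gamma$. Expanding $(\Gamma_{HH}-E_{HH})^{-1}$ in a Neumann series gives
$$\tilde\Gamma-\Sigma=D+\sum_{p\ge0}T^TE(KE)^pT.\tag{13}$$
By event 3 and (12),
$$\|E(T-T_0)\|_F\le\frac w{\ell^3\sqrt n},\qquad\|E(K-K_0)E\|_F\le\frac w{\ell^7\sqrt n}.$$
Moreover $\|T\|\le C$ and $\|K\|,\|K_0\|\le2$. In (13), replace $T$ by $T_0$ and $K$ by $K_0$, one factor at a time. The series changes by at most $C\beta w/\ell^3$ in Frobenius norm, and hence by at most $C\beta w^2/\ell^3$ in $\|\cdot\|_1$.

After the replacement, the term $p=0$ is $E_{JJ}$. Each term with $p\ge1$ begins with the block $E_{JH}$, so its $\|\cdot\|_1$ norm is at most
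$$\|E_{JH}\|_1(2\ell^{-2})^p\le(2\ell^{-2})^p\,\mathrm{Off}/\kappa.$$
Now sum the absolute values of the off-diagonal entries of (13), with weights $q_iq_j\le\ell\kappa$. This gives
$$\sum_{\substack{i,j\in J\\ i\ne j}}q_iq_j|\tilde\Gamma_{ij}-\Sigma_{ij}|\le(1+C/\ell)\,\mathrm{Off}+C\beta\kappa w^2/\ell^2.$$
By event 4, the left-hand side is at least $(1-o(1))\beta(\sum_Jq_i)^2$. Since $\kappa w^2\le(\sum_Jq_i)^2$, we conclude from (10) that
$$\mathrm{Off}\ge(1-o(1))\,\beta\Big(\sum_{i\in J}q_i\Big)^2\ge(1-o(1))\,\beta\max(U,V/\ell)^2.$$
This proves the lemma. ∎
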